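# On the tangent kernel of networks with unequal widths: a cubic law for its constancy

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks whether the narrowest layer of a neural network decides how far its tangent kernel stays constant. For ReLU networks of any fixed depth, with arbitrary hidden widths $m_1,\dots,m_L$, we show that the kernel is asymptotically constant on the ball of radius $R$ around the initialization if and only if $R$ is much smaller than
$$R_*=\min_{l\le k}\,\big(m_l^3/m_k\big)^{1/4}.$$
Below this radius the largest change of the kernel has order $(R/R_*)^{2/3}$, with no logarithmic factors. On a fixed ball, therefore, the kernel is constant exactly when every layer is much narrower than the cube of each earlier layer. Past this threshold a network can be asymptotically linear in its parameters while its tangent kernel diverges. We also show that the Hessian bound of Liu, Zhu and Belkin, stated in terms of the minimum width, fails for an activation that meets their smoothness assumptions.

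## 1 Introduction

The tangent kernel of a model $f(\mathbf W;x)$ with parameters $\mathbf W$ is
$$K_{(x,x')}(\mathbf W)=\langle\nabla f(\mathbf W;x),\nabla f(\mathbf W;x')\rangle .$$
For wide networks it barely moves during training [2]. Liu, Zhu and Belkin [1] explained this as a property of the model on a whole ball $B(\mathbf W^0,R)$ around the random initialization. For smooth activations and hidden layers of equal width $m$, they bound the spectral norm of the Hessian $H$ of $f$ by $\tilde O(1/\sqrt m)$ on the ball. Both near-linearity and near-constancy of the kernel follow. Their Theorem 3.3 states the same bound for unequal widths, with $m$ the smallest one.

This suggests that once all layers are wide, adding neurons does no harm. It also suggests that linearity and a constant kernel appear together. We determine how far these two principles extend.

**The exact radius of constancy.** For ReLU, the activation used in the experiments of [1], we prove matching bounds
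$$\sup_{\mathbf W\in B(\mathbf W^0,R)}\big|K_{(x,x)}(\mathbf W)-K_{(x,x)}(\mathbf W^0)\big|=\Theta\big((R/R_*)^{2/3}\big)$$
for all width profiles (Section 3). Equal or decreasing widths give $R_*=\sqrt m$. In general the order of the layers matters: on the unit ball, widths $(m^4,m)$ give an asymptotically constant kernel, while widths $(m,m^4)$ give a divergent one.

**Linearity without a constant kernel.** The network with widths $(m,m^4)$ is nevertheless within $\tilde O(m^{-1/6})$ of its linearization on the same ball (Section 4). A standard architecture thus separates the two properties.

**The minimum width does not control the Hessian.** We give a twice continuously differentiable activation, with bounded first and second derivatives, for which widths $(m,M)$ produce a Hessian of norm $\tilde\Omega(\sqrt M/m)$ somewhere in the unit ball (Section 4).

### 1.1 Discussion and related work

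**What is known for unequal widths?** The closest work is by Zhu, Liu and Belkin [3]. They observed that the tensor norms used in [1] grow with the largest width. They obtained the bound $\tilde O(1/\sqrt m)$ for polynomially related widths, assuming in addition that $\sigma''$ is Lipschitz, and they expected their main claims to extend to ReLU. Our results show that the extra assumption cannot simply be dropped, and that for ReLU the constancy of the kernel already fails at polynomial width ratios. The refined Hessian estimates of [4] concern equal widths. Kernels of networks with unequal widths are studied at initialization in [5, 6], and stability under perturbations of the input in [7, 8].

**What is known for ReLU networks on a ball?** For one hidden layer, perturbations are controlled by counting the neurons that can change sign; see [9]. For deep networks of equal widths, Allen-Zhu, Li and Song [10] bound the change of the gradient by $\tilde O((R/\sqrt m)^{1/3})$. This gives the same bound for the kernel (cf. [11]), which is the best we know of on the full ball. In this special case our upper bound is the square of theirs, and it is optimal. We know of no earlier threshold in terms of the width ratios.

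**Which ideas are borrowed?** Controlling sign patterns through Gaussian width comes from the theory of random hyperplane tessellations [12], where a cubic dependence on the resolution also occurs [13]. Separating the forward and backward uses of a Gaussian matrix is the conditioning technique of [14], applied to tangent kernels in [11, 15].

**Does gradient descent see the effect?** We make no such claim. As in [1], our statements concern the model on a ball, and they limit any argument that controls the kernel uniformly there. The depth and the inputs are fixed throughout.

## 2 Notation and Basic Results on Gaussian Width

### 2.1 Notation

We use the NTK parameterization of [1], with the scaling factors absorbed into the activations:
$$u_0=x/\sqrt d,\qquad h_l=W_lu_{l-1},\qquad u_l=\sigma(h_l)/\sqrt{m_l}\quad(1\le l\le L),\qquad f=v^Tu_L .$$
The parameters $\mathbf W=(W_1,\dots,W_L,v)$ carry the Euclidean norm. The initialization $\mathbf W^0$ has independent $\mathcal N(0,1)$ entries. A superscript $0$ denotes evaluation at $\mathbf W^0$, and $\Delta_l=W_l-W_l^0$. Inputs are nonzero. We set
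$$m=\min_l m_l,\qquad n_l=\min_{j\le l}m_j,\qquad \rho=(R/R_*)^{2/3}=R^{2/3}\max_{l\le k}\frac{m_k^{1/6}}{m_l^{1/2}} .$$
Since $R_*\le\sqrt m$, we have $R/\sqrt m\le\rho^{3/2}$.

Except in Theorem 4.2, $\sigma$ is the ReLU. Let $D(h)=\mathrm{diag}(\mathbb 1\{h_j>0\})$ and $D_l=D(h_l)$. The gradient is given by
$$\nabla_vf=u_L,\qquad\nabla_{W_l}f=g_lu_{l-1}^T,\qquad g_L=\frac{D_Lv}{\sqrt{m_L}},\qquad g_{l-1}=\frac{D_{l-1}W_l^Tg_l}{\sqrt{m_{l-1}}} .$$
We take these formulas as the definition where $f$ is not differentiable. A subscript $S$ selects the coordinates of a vector, or the rows of a matrix, that lie in $S$.

We write $X\lesssim Y$ if for every $\varepsilon>0$ there is a $C$ such that $X\le CY$ with probability at least $1-\varepsilon$ whenever $m\ge C$. The notation $X\asymp Y$ means that both $X\lesssim Y$ and $Y\lesssim X$ hold. Bounds involving $\mathbf W$ hold simultaneously over the ball. Constants depend on $\varepsilon$, $L$ and the inputs, and never on the widths. They depend on $R$ only in the theorems of Section 4.

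### 2.2 Gaussian width

Let $\xi$ be a standard Gaussian vector. For a bounded set $A\subset\mathbb R^n$ put
$$\mathrm{rad}(A)=\sup_{a\in A}\|a\|,\qquad\|y\|_A=\sup_{a\in A}|y^Ta|,\qquad\omega(A)=\mathbb E\|\xi\|_A .$$
Then $\mathrm{rad}(A)\le2\omega(A)$, and orthogonal projections do not increase $\omega$. We use the following standard facts [16].

* **(G1) Concentration.** A $1$-Lipschitz function of $\xi$ exceeds its mean by more than $\sqrt{2\lambda}$ with probability at most $e^{-\lambda}$.
* **(G2) Chevet's inequality.** A standard Gaussian $M\times n$ matrix $G$ satisfies $\mathbb E\,\mathrm{rad}(GA)\le\omega(A)+\sqrt M\,\mathrm{rad}(A)$. Also $\mathbb E\,\omega(GA)\le\sqrt M\,\omega(A)$, by conditioning on $\xi$.
* **(G3) Sudakov's inequality.** The set $A$ contains an $s$-net of cardinality at most $\exp(C\omega(A)^2/s^2)$.
* **(G4) Contraction.** If $0\in A$ and $\Phi$ is $\lambda$-Lipschitz on $A$ with $\Phi(0)=0$, then $\omega(\Phi(A))\le2\lambda\omega(A)$.

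We also use one consequence.

* **(G5)** If $A$ is random and independent of $\xi$, and $b$ is deterministic, then $\omega(A)\lesssim b$ if and only if $\|\xi\|_A\lesssim b$.

One direction is Markov's inequality. For the other, suppose $\mathbb P(\|\xi\|_A>b)\le\varepsilon$. With probability at least $1-2\varepsilon$, the conditional median of $\|\xi\|_A$ given $A$ is at most $b$. This forces $\mathrm{rad}(A)\le Cb$, and then (G1) gives $\omega(A)\le Cb$.

## 3 The radius of constancy: ReLU networks with arbitrary widths

### 3.1 Two hidden layers

We begin with an informal account of the exponent $3$. Take widths $(m,M)$, and let $w_j$ be the rows of $W_2$. The first-layer gradient is determined by the vector
$$p=\frac1{\sqrt M}\sum_{j\text{ active}}v_jw_j\in\mathbb R^m .$$
Its terms point in random directions, so its norm has order $\sqrt m$.

About $Ms$ inactive neurons lie within distance $s$ of their threshold. Moving them just past it costs squared distance $Ms^3$. A ball of radius $R$ therefore lets us choose freely among $(RM)^{2/3}$ neurons. We switch on those whose terms $v_jw_j$ have a positive component along one chosen direction. These terms do not cancel, and $p$ moves by
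$$(RM)^{2/3}/\sqrt M=R^{2/3}M^{1/6}.$$
This is comparable to $\sqrt m$ when $R^4M\approx m^3$. Meanwhile the new neurons have output almost zero, so the value of the network does not move.

### 3.2 Multilayer networks

The same construction works for any pair of layers, whatever lies between them.

**Theorem 3.1 (Lower bound).** *For every $\varepsilon>0$ there are $c,C>0$ such that the following holds. If $m\ge C$, $\rho\ge C/m$ and $R\le\sqrt m$, then with probability at least $1-\varepsilon$ some $\mathbf W\in B(\mathbf W^0,R)$ satisfies*
$$K_{(x,x)}(\mathbf W)\ge K_{(x,x)}(\mathbf W^0)+c\rho .$$
*This point can be chosen so that $f(\cdot\,;x)$ is differentiable at it and all activations at $x$ are arbitrarily close to their initial values.*

The proof is in Appendix D.

For the upper bound there is a difficulty. A perturbation of a narrow layer can change far more than $(RM)^{2/3}$ signs in a later layer of width $M$, so counting sign changes is not enough. These additional signs, however, cannot be chosen freely. The next lemma, proved in Appendix A, makes this precise.

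**Lemma 3.1 (Sign changes in one layer).** *Let $G\in\mathbb R^{M\times n}$ and $\xi\in\mathbb R^M$ be independent and standard Gaussian. Let $U,T\subset\mathbb R^n$ be bounded, and let $u^0\in U$ be a unit vector. Suppose that*
$$1/M\le s\le q\le1/10,\qquad\mathrm{rad}(U-u^0)\le q,\qquad\omega(U-u^0)\le\Lambda:=\sqrt{Ms^3}.$$
*With probability at least $1-\varepsilon$, every matrix $F=D(Gu+\delta)-D(Gu^0)$ with $u\in U$ and $\|\delta\|\le\Lambda$ satisfies*
$$\|F\xi\|\le C\sqrt{Mq},\qquad\|G^TF\xi\|_T\le C\big(\sqrt{Mq}\;\omega(T)+Ms\,\mathrm{rad}(T)\big),$$
*where $C$ depends only on $\varepsilon$.*

We apply the lemma layer by layer to the directional derivatives of the activations (Appendices B and C).

**Theorem 3.2 (Upper bound).** *For every $\varepsilon>0$ there are $c,C>0$ such that the following holds. If $1/m\le\rho\le c$, then with probability at least $1-\varepsilon$,*
$$\sup_{\mathbf W\in B(\mathbf W^0,R)}\big|K_{(x,x')}(\mathbf W)-K_{(x,x')}(\mathbf W^0)\big|\le C\rho .$$

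Since $K_{(x,x)}(\mathbf W^0)\asymp1$ by Lemma B.1, these theorems also describe the relative change of the kernel.

**Corollary 3.1 (Cubic law).** *Fix a finite nonempty set of inputs. Let $m\to\infty$, with the other widths and the radius $R$ varying arbitrarily. The largest change of the kernel matrix on $B(\mathbf W^0,R)$ tends to zero in probability if and only if $R/R_*\to0$. For fixed $R>0$, this is the condition*
$$m_k=o(m_l^3)\quad\text{for all } l<k .$$

*Proof.* The largest change is nondecreasing in $R$. If $\rho\to0$, enlarge $R$ if necessary so that $\rho\ge1/m$, and apply Theorem 3.2. Otherwise, along a subsequence, shrink $R$ until $\rho$ equals a constant in $(0,1]$, and apply Theorem 3.1. ∎

| Widths $(m_1,m_2)$ | $R_*$ | Largest kernel change | Constant kernel? |
|---|---|---|---|
| $(m,m)$ or $(m^4,m)$ | $m^{1/2}$ | $\Theta(m^{-1/3})$ | **Yes** |
| $(m,m^2)$ | $m^{1/4}$ | $\Theta(m^{-1/6})$ | **Yes** |
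| $(m,m^3)$ | $1$ | $\Omega(1)$ | **No** |
| $(m,m^4)$ | $m^{-1/4}$ | $\Omega(m^{1/6})$ | **No** |

*Table 1: ReLU networks with the same minimum width, on the unit ball.*

## 4 Unequal widths separate linearity from the derivative bounds

**A linear network with a divergent kernel.** Exact linearity is equivalent to exact constancy of the kernel [1, Proposition 2.2]. The approximate versions of these properties are not equivalent. Write $f_{\rm lin}(\mathbf W)=f(\mathbf W^0)+\langle\nabla f(\mathbf W^0),\mathbf W-\mathbf W^0\rangle$.

**Theorem 4.1.** *Fix $R>0$. For the ReLU network with widths $(m,M)$, where $M\ge m^2$,*
$$\sup_{B(\mathbf W^0,R)}|f-f_{\rm lin}|\lesssim m^{-1/6}\sqrt{\log m},\qquad\text{while}\qquad\sup_{B(\mathbf W^0,R)}K_{(x,x)}\gtrsim(M/m^3)^{1/6}.$$

The second bound is a case of Theorem 3.1. The first is proved in Appendix E.

**A large Hessian with a smooth activation.** Consider
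$$\sigma(y)=\tanh y+\sum_{i\ge1}i^{-2}4^{-i}\sin(2^iy).\tag{1}$$
This function is twice continuously differentiable, and $\sigma,\sigma',\sigma''$ are bounded. It is therefore Lipschitz and smooth in the sense of [1].

**Theorem 4.2.** *Fix $R>0$ and $\kappa>0$. For the network with activation (1) and widths $(m,M)$, where $M\ge m^{1+\kappa}$,*
$$\sup_{\mathbf W\in B(\mathbf W^0,R)}\|H(\mathbf W)\|\gtrsim\frac{\sqrt M}{m\log^2M},$$
*with constants that may also depend on $\kappa$.*

The proof is in Appendix F. The bound exceeds $1/\sqrt m$ by a power of $m$, and it diverges when $\kappa>1$.

**Remark 4.1.** Theorem 3.3 of [1] is therefore false when it is read uniformly over the ball, which is the form needed to deduce a constant kernel. The equal-width theorem of [1] is unaffected. So is the result of [3], because the second derivative of (1) is not Lipschitz.

## References

[1] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS 2020.

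[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.

[3] L. Zhu, C. Liu, M. Belkin. Transition to linearity of general neural networks with directed acyclic graph architecture. NeurIPS 2022.

[4] A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin. Restricted strong convexity of deep learning models with smooth activations. ICLR 2023.

[5] B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. ICLR 2020.

[6] Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML 2021.

[7] A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. NeurIPS 2020.

[8] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS 2021.

[9] S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory, 2020.

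[10] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML 2019.

[11] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS 2019.

[12] Y. Plan, R. Vershynin. Dimension reduction by random hyperplane tessellations. Discrete Comput. Geom., 2014.

[13] S. Dirksen, S. Mendelson, A. Stollenwerk. Sharp estimates on random hyperplane tessellations. SIAM J. Math. Data Sci., 2022.

[14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[15] G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.

[16] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018. Chapters 5, 7 and 8.

## A Proof of Lemma 3.1

Put $N=Ms\ge1$, so that $\Lambda=s\sqrt N$. Let $s_i=2^is$, and let $I\ge0$ be the least index with $s_I\ge q$. Then $N2^I\le2Mq$.

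By (G3), $U$ contains $s_i$-nets $\mathcal N_i$ with $\log|\mathcal N_i|\le CN4^{-i}$. We take $\mathcal N_I=\{u^0\}$. Let $\pi_iu$ be a point of $\mathcal N_i$ nearest to $u$. Then
$$F=\big[D(Gu+\delta)-D(G\pi_0u)\big]+\sum_{i=0}^{I-1}\big[D(G\pi_iu)-D(G\pi_{i+1}u)\big].\tag{2}$$

**The terms in the sum.** Fix $a\in\mathcal N_i$ and $a'\in\mathcal N_{i+1}$ with $\|a-a'\|\le3s_i$, and put $F'=D(Ga)-D(Ga')$. Let $Q$ be the projection onto the span of $a,a'$, and let $\gamma_j$ be the rows of $G$.

The event $F'_{jj}\ne0$ has probability $\angle(a,a')/\pi\le Cs_i$. It depends only on the direction of $Q\gamma_j$, so it is independent of $\|Q\gamma_j\|$ and $\xi_j$. Hence
$$\Sigma:=\sum_j(F'_{jj})^2\big(\xi_j^2+\|Q\gamma_j\|^2\big)\qquad\text{satisfies}\qquad\mathbb Ee^{\Sigma/4}\le(1+Cs_i)^M .$$
Each of the following bounds fails with probability at most $e^{-\lambda}$:
$$\begin{aligned}
\Sigma&\le CN2^i+4\lambda,\\
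\|QG^TF'\xi\|&\le\sqrt\Sigma\,(1+\sqrt{2\lambda}),\\
\|(\mathrm{Id}-Q)G^TF'\xi\|_T&\le\sqrt\Sigma\,\big(\omega(T)+\sqrt{2\lambda}\,\mathrm{rad}(T)\big).
\end{aligned}$$
The first is Markov's inequality. The second is (G1) conditionally on $G$. The third is (G1) conditionally on $GQ$ and $\xi$, since the vector is then $\|F'\xi\|$ times a projected standard Gaussian vector.

Take $\lambda=C'(N4^{-i}+k_i)$, where $k_i=\min(i+1,I-i)$. For large $C'$, the total failure probability over all $i$ and all pairs is at most $\varepsilon/2$. Since $k_i\le2^i$, we have $\Sigma\le CN2^i$. Therefore
$$\|F'\xi\|\le C\sqrt{N2^i},\qquad\|G^TF'\xi\|_T\le C\sqrt{N2^i(I-i)}\;\omega(T)+CN2^{-i/2}\,\mathrm{rad}(T).$$
Summing over $i<I$ gives bounds of the required size.

**The first term of (2).** Fix $a\in\mathcal N_0$. Put $\hat a=a/\|a\|$, $z=G\hat a$ and $\tilde G=G-z\hat a^T$. The matrix $\tilde G$ is independent of $(z,\xi)$. For $S\subset[M]$ let $\ell(S)=\|z_S\|^2/s^2$, and consider
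$$Z=\sum_S\exp\Big(|S|+\frac{\|\xi_S\|^2}4-\frac{\ell(S)}{100}\Big)=\prod_{j=1}^M\Big(1+e^{1+\xi_j^2/4-z_j^2/(100s^2)}\Big).$$
We have $\mathbb EZ\le(1+Cs)^M\le e^{CN}$. So for large $C_1$, with probability at least $1-\varepsilon/4$, we have $Z\le e^{C_1N}$ for every $a\in\mathcal N_0$.

Set $\lambda(S)=C_2N+\ell(S)/100$, with $C_2\ge C_1$. When $Z\le e^{C_1N}$,
$$|S|+\tfrac14\|\xi_S\|^2\le\lambda(S)\ \text{ for all }S,\qquad\sum_Se^{-\lambda(S)}\le e^{(C_1-C_2)N}.\tag{3}$$
Let $F^S$ be the change in $D(z)$ caused by reversing the states of the coordinates in $S$. Condition on $(z,\xi)$. By (G1) and (G2), each of the bounds
$$\sup_{u\in U,\ \|u-a\|\le s}\|\tilde G_S(u-a)\|\le2\Lambda+s\sqrt{|S|}+s\sqrt{2\lambda(S)},\tag{4}$$
$$\|\tilde G^TF^S\xi\|_T\le\|\xi_S\|\big(\omega(T)+\sqrt{2\lambda(S)}\,\mathrm{rad}(T)\big)\tag{5}$$
fails with probability at most $e^{-\lambda(S)}$. By (3), for large $C_2$ the union bound over all $S$ and $a$ adds at most $\varepsilon/4$ to the failure probability.

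Now let $a=\pi_0u$, and let $S$ be the set on which $D(Gu+\delta)$ and $D(z)$ differ. We have
$$Gu+\delta=(u^T\hat a)\,z+\tilde G(u-a)+\delta,\qquad u^T\hat a\ge\tfrac12 .$$
A coordinate can change state only if the last two terms together are at least as large in absolute value as the first. Thus $\|z_S\|\le2\|\tilde G_S(u-a)\|+2\Lambda$. By (3) and (4),
$$\sqrt{\ell(S)}\le6\sqrt N+5\sqrt{\lambda(S)}\le C\sqrt N+\tfrac12\sqrt{\ell(S)} .$$
Hence $\ell(S)$, $\lambda(S)$ and $\|\xi_S\|^2$ are all at most $CN$. In particular $\|F^S\xi\|\le C\sqrt N$ and $|z^TF^S\xi|\le CN$. Together with (5), this gives
$$\|G^TF^S\xi\|_T\le C\big(\sqrt N\,\omega(T)+N\,\mathrm{rad}(T)\big).$$
Since $N=Ms\le Mq$, the lemma follows. ∎

## B The backward pass at initialization

We construct the initialization in a way that exposes the gradient at the input $x'$.

Take independent standard Gaussian matrices $G_l$ of the same shape as $W_l$, and independent standard Gaussian vectors $\zeta_l\in\mathbb R^{m_l}$, for $1\le l\le L$. Run the forward passes at $x$ and $x'$ with the weights $G_l$. Let $Q_l$ be the projection onto the span of the two activation vectors in layer $l$, and let $P_l=\mathrm{Id}-Q_l$. Let $D_l'$ be the activation pattern at $x'$. Define
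$$\theta_l=\frac{D_l'\zeta_l}{\|D_l'\zeta_l\|},\qquad\varphi_l=P_{l-1}(\zeta_{l-1}-G_l^T\theta_l),\qquad W_l^0=G_l+\theta_l\varphi_l^T,\qquad v^0=\zeta_L .\tag{6}$$
Here $\varphi_1=0$, and $\theta_l$ is a fixed unit vector if its denominator vanishes.

Since $W_l^0Q_{l-1}=G_lQ_{l-1}$, both forward passes are unchanged when $G_l$ is replaced by $W_l^0$. The law of large numbers gives $\|u_l^0\|\asymp1$ at both inputs, and $\|D_l'\zeta_l\|\asymp\sqrt{m_l}$.

**Lemma B.1.**

*(a) For each $l$, the tuple $(W_1^0,\dots,W_l^0,\zeta_l)$ is standard Gaussian. In particular, (6) has the law of the initialization.*

*(b) At the input $x'$ we have $g_l^0=c_l\theta_l+r_l$, with $c_l\asymp1$ and $\|r_l\|\lesssim m^{-1/2}$. Moreover, $\|Q_{l-1}W_l^{0T}g_l^0\|\lesssim1$.*

*Proof.* (a) Condition on $G_1$ and on all $G_jQ_{j-1}$. These determine both forward passes. The matrices $G_jP_{j-1}$, $j\ge2$, remain independent, and each is a standard Gaussian matrix times $P_{j-1}$.

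Fix $j\ge2$, and condition further on $\zeta_j,\dots,\zeta_L$ and $G_{j+1},\dots,G_L$. This determines $\theta_j$ and $W^0_{j+1},\dots,W_L^0$. Under this conditioning,
$$W_j^0P_{j-1}=(\mathrm{Id}-\theta_j\theta_j^T)G_jP_{j-1}+\theta_j\zeta_{j-1}^TP_{j-1}$$
has the same law as $G_jP_{j-1}$. Applying this for $j=l,l-1,\dots,2$ proves (a).

(b) Let $a$ be a unit vector determined by $W_1^0,\dots,W_{l-1}^0$. Then
$$a^TW_l^{0T}g_l^0=v^{0T}\frac{D_L'W_L^0}{\sqrt{m_L}}\cdots\frac{D_l'W_l^0}{\sqrt{m_l}}\,a .$$
Its second moment is at most $1$: integrate out the factors from left to right, using $\|D_j'\|\le1$. Since $Q_{l-1}$ has rank at most two, the last assertion follows.

Set $c_L=\|D_L'\zeta_L\|/\sqrt{m_L}$ and $c_{l-1}=c_l\|D'_{l-1}\zeta_{l-1}\|/\sqrt{m_{l-1}}$, and let $r_l=g_l^0-c_l\theta_l$. Then $r_L=0$. Since $P_{l-1}W_l^{0T}\theta_l=P_{l-1}\zeta_{l-1}$,
$$W_l^{0T}g_l^0=c_l\zeta_{l-1}-c_lQ_{l-1}\zeta_{l-1}+Q_{l-1}W_l^{0T}g_l^0+P_{l-1}W_l^{0T}r_l .\tag{7}$$
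The second and third terms have norm $\lesssim1$. The conditioning in (a), with $j=l$, determines $r_l$, so the last term has norm $\lesssim\sqrt{m_{l-1}}\,\|r_l\|$. Multiplying (7) by $D'_{l-1}/\sqrt{m_{l-1}}$ gives $\|r_{l-1}\|\lesssim\|r_l\|+m^{-1/2}$. ∎

## C Proof of Theorem 3.2

In this appendix, $\lesssim$ is asserted for $1/m\le\rho\le c$, where $c$ may depend on the failure probability. This range forces $m\ge1/c$. We repeatedly use $R/\sqrt m\le\rho$ and $m^{-1/2}\le\sqrt\rho$. All quantities refer to the input $x$ unless marked otherwise.

### C.1 Activations

Let $U_l=\{u_l(\mathbf W):\mathbf W\in B(\mathbf W^0,R)\}$. This set depends only on $W_1^0,\dots,W_l^0$. We claim that
$$\omega(U_l-u_l^0)\lesssim R,\qquad\mathrm{rad}(U_l-u_l^0)\lesssim R/\sqrt m .\tag{8}$$
This is trivial for $l=0$. For the induction step, write
$$h_l-h_l^0=W_l^0(u_{l-1}-u_{l-1}^0)+\Delta_lu_{l-1},\qquad\|\Delta_lu_{l-1}\|\lesssim R .$$
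By (G2), these vectors form a set of width $\lesssim\sqrt{m_l}\,R$ and radius $\lesssim R\sqrt{m_l/m}$. Applying (G4) to the map $b\mapsto(\sigma(h_l^0+b)-\sigma(h_l^0))/\sqrt{m_l}$ proves (8).

We record the form in which Lemma 3.1 will be used. Let $(G,\xi)$ be standard Gaussian, with $m_l$ rows, and independent of $(U_{l-1},u_{l-1}^0,T)$. Consider the matrices
$$F=D(Gu+\delta)-D(Gu^0_{l-1}),\qquad u\in U_{l-1},\quad\|\delta\|\lesssim R .$$
Divide $u$ and $\delta$ by $\|u_{l-1}^0\|$, which leaves $F$ unchanged. Take
$$q=A\rho,\qquad s=A\rho\sqrt{n_l/m_l},$$
with $A$ a large constant. Then $m_ls\ge\rho m\ge1$, and the definition of $\rho$ gives $\Lambda\ge A^{3/2}R$. By (8), the lemma applies once $c$ is small. It yields, uniformly in $F$,
$$\frac{\|F\xi\|}{\sqrt{m_l}}\lesssim\sqrt\rho,\qquad\frac{\|G^TF\xi\|_T}{\sqrt{m_l}}\lesssim\sqrt\rho\;\omega(T)+\rho\sqrt{n_l}\;\mathrm{rad}(T).\tag{9}$$

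### C.2 The gradient in all directions

For a parameter direction $\mathbf V=(V_1,\dots,V_{L+1})$ with $\|\mathbf V\|\le1$, define the directional derivatives of the activations by
$$t_0=0,\qquad\sqrt{m_l}\,t_l=D_l(W_lt_{l-1}+V_lu_{l-1}).$$
Put $e_l=t_l-t_l^0$, with the same $\mathbf V$ in both terms, and $F_l=D_l-D_l^0$. Then
$$\sqrt{m_l}\,e_l=D_l^0W_l^0e_{l-1}+F_lW_l^0t_{l-1}+F_lV_lu_{l-1}^0+y_l,\tag{10}$$
where $y_l=D_l\big(\Delta_lt_{l-1}+V_l(u_{l-1}-u_{l-1}^0)\big)$. At the output,
$$\langle\nabla f(\mathbf W)-\nabla f(\mathbf W^0),\mathbf V\rangle=v^{0T}e_L+(v-v^0)^Tt_L+V_{L+1}^T(u_L-u_L^0).\tag{11}$$

Let $T_l$ and $E_l$ be the sets of all $t_l$ and $e_l$, as $\mathbf W$ and $\mathbf V$ vary. They depend only on $W_1^0,\dots,W_l^0$. We prove by induction that
$$\mathrm{rad}(T_l)\lesssim n_l^{-1/2},\qquad\omega(T_l)\lesssim1,\qquad\omega(E_l)\lesssim\sqrt\rho ,\tag{12}$$
starting from $T_0=E_0=\{0\}$.

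By (G2) and the induction hypothesis,
$$\mathrm{rad}(T_l)\lesssim\mathrm{rad}(T_{l-1})+\frac{\omega(T_{l-1})+R\,\mathrm{rad}(T_{l-1})+1}{\sqrt{m_l}}\lesssim n_l^{-1/2}.$$
Also $\|y_l\|\lesssim R/\sqrt m\le\rho$.

Take the inner product of (10) with $\xi/\sqrt{m_l}$, for an independent Gaussian vector $\xi$. The four terms are bounded as follows.

1. The first is $\lesssim\omega(E_{l-1})$, by (G2) and because $D_l^0$ is a projection.
2. The second is $\lesssim\sqrt\rho$, by (9) with $G=W_l^0$, $\delta=\Delta_lu_{l-1}$ and $T=T_{l-1}$.
3. The third is $\lesssim\|F_l\xi\|/\sqrt{m_l}\lesssim\sqrt\rho$, again by (9).
4. The fourth is $\lesssim\rho$.

By (G5), $\omega(E_l)\lesssim\sqrt\rho$. Finally, (G2) shows that the vectors $t_l^0$ form a set of width $\lesssim\omega(T_{l-1})+1$. Adding $E_l$ gives $\omega(T_l)\lesssim1$, which completes the induction.

Since $v^0$ is independent of $E_L$, equations (8), (11) and (12) give
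$$\|\nabla f(\mathbf W)-\nabla f(\mathbf W^0)\|\lesssim\sqrt\rho .\tag{13}$$

### C.3 The gradient in the directions seen by the kernel

We now use the representation (6). Fix $j\le L$, and let $\mathbf V^{(j)}$ be the unit direction whose only nonzero block is
$$V_j=\theta_j\,u^0_{j-1}(x')^T/\|u^0_{j-1}(x')\| .$$
Let $E_l'$ be the set of all $e_l$ for this single direction. Let $\mathcal F_l$ be the $\sigma$-field generated by $G_1,\dots,G_l$ and $\zeta_1,\dots,\zeta_l$. Both $E_l'$ and $t_l^0$ vanish for $l<j$, and both are $\mathcal F_l$-measurable for every $l$. We prove by induction that
$$\omega(E_l')\lesssim\rho,\qquad\|\zeta_l\|_{E_l'}\lesssim\rho .\tag{14}$$

**The rank-one correction.** The vector $\theta_l$ is determined by $\mathcal F_{l-1}$, $G_lQ_{l-1}$ and $\zeta_l$. Given these, $P_{l-1}G_l^T\theta_l$ is a projected standard Gaussian vector. Also $\|Q_{l-1}\zeta_{l-1}\|\lesssim1$. Hence every $\mathcal F_{l-1}$-measurable set $A$ satisfies
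$$\|\varphi_l\|_A\lesssim\|\zeta_{l-1}\|_A+\omega(A).$$
By Lemma B.1(a), $\zeta_{l-1}$ is independent of $U_{l-1}-u_{l-1}^0$ and of $T_{l-1}$. So (8), (12) and the induction hypothesis give
$$\|\varphi_l\|_{U_{l-1}-u^0_{l-1}}\lesssim R,\qquad\|\varphi_l\|_{T_{l-1}}\lesssim1,\qquad\|\varphi_l\|_{E'_{l-1}}\lesssim\rho .\tag{15}$$

Since $\varphi_l^Tu^0_{l-1}=0$, the first bound shows that $h_l=G_lu_{l-1}+\delta$ with $\|\delta\|\lesssim R$. Thus (9) applies to $F_l$ with $G=G_l$. The dependence of $\delta$ on $G_l$ and $\zeta_l$ is harmless, because (9) is uniform in $\delta$.

**The induction step.** Substituting (6) into (10) gives
$$\sqrt{m_l}\,e_l=D_l^0G_le_{l-1}+(\varphi_l^Te_{l-1})D_l^0\theta_l+F_lG_lt_{l-1}+\beta F_l\theta_l+y_l .$$
The scalar $\beta$ is defined by $\beta\theta_l=(\varphi_l^Tt_{l-1})\theta_l+V_lu_{l-1}^0$, and $|\beta|\lesssim1$ by (15).

Let $\xi$ be either $\zeta_l$ or a fresh Gaussian vector. In both cases it is independent of $(\mathcal F_{l-1},G_l)$. Take the inner product with $\xi/\sqrt{m_l}$.

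1. The first term is $\lesssim\omega(E'_{l-1})\lesssim\rho$, as before.
2. The second is $\lesssim\rho$, by (15).
3. For the third, take $T=t^0_{l-1}+E'_{l-1}\subset T_{l-1}$. Its width is $\lesssim m^{-1/2}+\rho\lesssim\sqrt\rho$, and its radius is $\lesssim n_l^{-1/2}$. By (9), the term is $\lesssim\rho$.
4. For the fourth, (9) gives
$$\frac{|\xi^TF_l\theta_l|}{\sqrt{m_l}}\le\frac{\|F_l\xi\|\,\|F_l\zeta_l\|}{\sqrt{m_l}\,\|D_l'\zeta_l\|}\lesssim\rho .$$
5. The fifth is $\lesssim\rho$.

The two choices of $\xi$, together with (G5), prove (14). Since $v^0=\zeta_L$, equation (11) now gives
$$|\langle\nabla f(\mathbf W)-\nabla f(\mathbf W^0),\mathbf V^{(j)}\rangle|\lesssim\rho .\tag{16}$$

### C.4 The kernel

Write $\Gamma_x=\nabla f(\mathbf W;x)-\nabla f(\mathbf W^0;x)$. By Lemma B.1(b), $\nabla f(\mathbf W^0;x')$ is the sum of three parts:

* a combination of the $\mathbf V^{(j)}$ with coefficients $\lesssim1$;
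* a remainder of norm $\lesssim m^{-1/2}$;
* the output block $u_L^0(x')$.

Their inner products with $\Gamma_x$ are $\lesssim\rho$ in absolute value, by (16), (13) and (8) respectively. The resulting bound on $\langle\Gamma_x,\nabla f(\mathbf W^0;x')\rangle$ concerns only the law of $\mathbf W^0$, so it also holds with $x$ and $x'$ exchanged. Finally,
$$K_{(x,x')}(\mathbf W)-K_{(x,x')}(\mathbf W^0)=\langle\Gamma_x,\nabla f(\mathbf W^0;x')\rangle+\langle\Gamma_{x'},\nabla f(\mathbf W^0;x)\rangle+\langle\Gamma_x,\Gamma_{x'}\rangle,$$
and the last term is $\lesssim\rho$ by (13). ∎

## D Proof of Theorem 3.1

In this appendix we omit the superscript $0$ from layer quantities. We write $W_{L+1}=v^T$ and $g_{L+1}=1$. Lemma B.1 with $x'=x$ gives $\|g_j\|\asymp1$ for all $j$.

Let $l\le k$ attain the maximum in the definition of $\rho$, and put $s=(R^2/m_k)^{1/3}\le1$. Then
$$m_ks=\rho\sqrt{m_lm_k}\ge\rho m,$$
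which is at least a large constant.

Let $u=u_{k-1}$, $\hat u=u/\|u\|$ and $P=\mathrm{Id}-\hat u\hat u^T$. Let $w_j$ be the rows of $W_k$, and put
$$p=W_k^Tg_k,\qquad b=W_{k+1}^Tg_{k+1}/\sqrt{m_k}.$$
Let $J$ be the Jacobian of $u_{k-1}$ with respect to $(W_1,\dots,W_{k-1})$, with $J=0$ if $k=1$. The gradient of $f$ in these layers is $J^Tp$.

**The perturbation.** Let $S_0=\{j:-s<w_j^T\hat u<0\}$. Its size is binomial, with success probability between $0.24s$ and $0.4s$. With probability as close to one as we wish,
$$m_ks/5\le|S_0|\le m_ks/2 .$$

For $S\subset S_0$, replace each row $w_j$, $j\in S$, by $Pw_j+\tau\hat u$, where $\tau>0$. As $\tau\downarrow0$, the squared displacement tends to at most $|S_0|s^2\le R^2/2$. The neurons in $S$ become active, and all activations converge to their initial values. On the event that no layer vanishes, all initial preactivations are almost surely nonzero. So for small $\tau$ no other neuron changes state, and $f$ is differentiable at the new point.

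In the limit, the gradient blocks above layer $k$ are unchanged. The vector $g_k$, which vanished on $S$, acquires the entries $b_j$ there. The vector $p$ increases by $\sum_{j\in S}b_jPw_j$. Expanding the squared norm of the gradient and discarding one nonnegative term, we obtain
$$\lim_{\tau\downarrow0}K_{(x,x)}(\mathbf W)-K_{(x,x)}(\mathbf W^0)\ge\sum_{j\in S}\Big(\|u\|^2b_j^2+2b_j\,w_j^TPJJ^Tp\Big).\tag{17}$$

**The choice of $S$.** Condition on all weights except the vectors $Pw_j$ and the $j$-th columns of $W_{k+1}$, for the inactive neurons $j$ of layer $k$. The excluded weights affect neither the forward pass nor $g_{k+1}$, $g_k$, $p$ or $J$. They remain independent Gaussian vectors. Hence, for $j\in S_0$,
$$b_j=\frac{\|g_{k+1}\|}{\sqrt{m_k}}\,\xi_j,\qquad w_j^TPJJ^Tp=\|PJJ^Tp\|\,\xi_j',$$
with independent standard Gaussian variables $\xi_j,\xi_j'$.

Choose $S=\{j\in S_0:\xi_j\ge1,\ \xi_j'\ge1\}$. Then $|S|\gtrsim m_ks$, and the right side of (17) is
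$$\gtrsim\rho\sqrt{m_lm_k}\,\Big(\frac1{m_k}+\frac{\|PJJ^Tp\|}{\sqrt{m_k}}\Big).$$
This proves the theorem if $l=k$. If $l<k$, it remains to show that
$$\|PJJ^Tp\|\gtrsim m_l^{-1/2}.\tag{18}$$

**Proof of (18).** Now condition instead on all weights except $W_kP$. This determines $J$, $g_k$ and $\hat u^Tp$, while $Pp$ is a centered Gaussian vector with covariance $\|g_k\|^2P$.

A Gaussian vector $Y$ with any mean and with covariance $\Sigma$ satisfies
$$\mathbb Ee^{-\lambda\|Y\|^2}\le\det(\mathrm{Id}+2\lambda\Sigma)^{-1/2}\le(1+2\lambda\operatorname{tr}\Sigma)^{-1/2}.$$
Markov's inequality gives $\|Y\|^2\gtrsim\operatorname{tr}\Sigma$. In our case this reads $\|PJJ^Tp\|\gtrsim\|PJJ^TP\|_F$.

Let $J_l$ be the block of $J$ that belongs to $W_l$. It has rank at most $m_l$, since $W_l$ acts only through $h_l$. As $JJ^T\succeq J_lJ_l^T$,
$$\|PJJ^TP\|_F\ge\|PJ_lJ_l^TP\|_F\ge\|PJ_l\|_F^2/\sqrt{m_l}.$$

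It remains to bound $\|PJ_l\|_F$ from below. We have $|\hat u^Tp|\lesssim1$ by Lemma B.1(b). We also have $\|J\|\lesssim m^{-1/2}$, by (12) applied with the radius for which $\rho=1/m$. Therefore
$$1\lesssim\|g_l\|\,\|u_{l-1}\|=\|J_l^Tp\|\le\|J_l^TPp\|+\|J\|\,|\hat u^Tp|\lesssim\|PJ_l\|_F+m^{-1/2}.$$
So $\|PJ_l\|_F\gtrsim1$, and (18) follows. ∎

## E Proof of Theorem 4.1

Let $\psi_l(b)=\sigma(h_l^0+b)-\sigma(h_l^0)-D_l^0b$. Each coordinate of $\psi_l(b)$ is a $1$-Lipschitz function of the corresponding coordinate of $b$. It vanishes outside the set $S_l(b)$ on which $D(h_l^0+b)$ and $D_l^0$ differ.

Put
$$a=u_1-u_1^0,\qquad b_1=\Delta_1u_0,\qquad b_2=W_2^0a+\Delta_2u_1,\qquad p=W_2^{0T}g_2^0 .$$
Direct expansion gives
$$f-f_{\rm lin}=(v-v^0)^T(u_2-u_2^0)+g_2^{0T}\Delta_2a+\frac{p^T\psi_1(b_1)}{\sqrt m}+\frac{v^{0T}\psi_2(b_2)}{\sqrt M}.\tag{19}$$
We have $\|a\|\le r:=R\|u_0\|/\sqrt m$ and $\|W_2^0\|\lesssim\sqrt M$. Hence $\|b_l\|^2\lesssim m_l/m$, and the first two terms of (19) are $\lesssim m^{-1/2}$.

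Let $q=m^{-1/3}$ and $\eta=\sqrt{q\log m}$. Uniformly over $b$ with $\|b\|^2\lesssim m_l/m$,
$$|S_l(b)|\le\#\{j:|h^0_{l,j}|\le q\}+\|b\|^2/q^2\lesssim m_lq .$$
The number of subsets of $[m_l]$ of size at most $Cm_lq$ is at most $\exp(C'm_l\eta^2)$. By (7) with $r_2=0$, the vector $p$ differs from $c_2\zeta_1$ by a vector of norm $\lesssim1$. Thus (G1), (G2) and a union bound give, uniformly over such subsets,
$$\|p_S\|\lesssim\sqrt m\,\eta,\qquad\|v^0_S\|\lesssim\sqrt M\eta,\qquad\|(W_2^0)_S\|\lesssim\sqrt m+\sqrt M\eta\lesssim\sqrt M\eta .$$

The third term of (19) is therefore $\lesssim\eta$. In the fourth term, replacing $b_2$ by $W_2^0a$ changes $\psi_2$ by a vector of norm $\lesssim1$, supported on $S_2(b_2)\cup S_2(W_2^0a)$. This changes the term by $\lesssim\eta$.

Finally, consider the map $a\mapsto\psi_2(W_2^0a)/\sqrt M$ on the ball of radius $r$ in $\mathbb R^m$. Its increment between $a$ and $a'$ is supported on $S_2(W_2^0a)\cup S_2(W_2^0a')$, so its Lipschitz constant is $\lesssim\eta$. By (G4), its image has width $\lesssim\eta\,r\sqrt m\lesssim\eta$. The image is independent of $v^0$, so (G5) completes the proof. ∎

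## F Proof of Theorem 4.2

Since $\sigma'(0)>1$, with probability tending to one some first-layer neuron $k$ has $\sigma'(h^0_{1,k})\ge1$. Let $\bar u$ be $u_1^0$ with coordinate $k$ set to zero. Then $\|\bar u\|\asymp1$. We condition on $W_1^0$.

Let $\mathbf V$ be the direction that adds $u_0/\|u_0\|^2$ to row $k$ of $W_1$. It has norm $1/\|u_0\|$ and moves $h_{1,k}$ at unit speed. With $a_j=(W_2)_{jk}$,
$$\mathbf V^TH\mathbf V=\frac{\sigma'(h_{1,k})^2}{m\sqrt M}\sum_jv_ja_j^2\sigma''(h_{2,j})+\frac{\sigma''(h_{1,k})}{\sqrt{mM}}\sum_jv_ja_j\sigma'(h_{2,j}).\tag{20}$$

Let $i$ be the least positive integer such that $\delta:=\pi2^{-i}\le R\|\bar u\|/\sqrt M$. Then $i\lesssim\log M$. Put $\chi(y)=\sigma''(y+\delta)-\sigma''(y)$. The shift by $\delta$ reverses the sign of the $i$-th term of the series in (1), and it changes $\tanh''$ by $O(\delta)$. By orthogonality, for large $M$,
$$\int_0^{2\pi}|\chi(y)|\,dy\ge\int_0^{2\pi}\chi(y)\sin(2^iy)\,dy=2\pi i^{-2}+O(\delta)\ge i^{-2}.\tag{21}$$

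Add $\delta\bar u/\|\bar u\|^2$ to every row $j$ of $W_2^0$ for which $v_j^0\chi(h^0_{2,j})>0$. The total displacement is at most $R$. Each selected $h_{2,j}$ increases by $\delta$, and no $a_j$ changes. The first sum in (20) therefore increases by
$$\sum_{j=1}^Ma_j^2\max\big(v_j^0\chi(h_{2,j}^0),0\big).$$

These terms are independent and identically distributed, with bounded variance. Conditionally on any value $a_j\in[1,2]$, the variable $h_{2,j}^0$ is Gaussian with bounded mean and with variance $\|\bar u\|^2$. Its density is thus bounded below on $[0,2\pi]$. By (21), each term has mean $\gtrsim i^{-2}$. Chebyshev's inequality shows that the increase is $\gtrsim M/\log^2M$.

The second sum in (20) changes by at most $C\delta\sum_j|v_j^0a_j|\lesssim\sqrt M$. Hence, with probability at least $1-\varepsilon$, the quantity $\mathbf V^TH\mathbf V$ increases by at least
$$\frac{c\sqrt M}{m\log^2M}-\frac C{\sqrt m}.$$
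For $M\ge m^{1+\kappa}$ and large $m$, the first term dominates. So the Hessian has the claimed norm either at $\mathbf W^0$ or at the perturbed point. ∎
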